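# Triangular Faces of the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Régnier and Wakabayashi characterized the edges of the clique partitioning polytope $\mathcal P_n$, which can be recognized in time $O(n^2)$. We show that this simplicity ends in dimension two. Deciding whether three vertices span a face is co$\mathcal{NP}$-complete, even if they are pairwise adjacent and their cliques have at most three nodes. Some triangular faces can be defined by an integer inequality only with coefficients of size $2^{\Omega(n)}$. A relaxation with $O(n^4)$ inequalities has all edges of $\mathcal P_n$ as faces. A relaxation having all triangular faces of $\mathcal P_n$ as faces needs $2^{\Omega(n/\log n)}$ inequalities, even with additional variables, while $3^n$ suffice for $\mathcal P_n$ itself. For semidefinite relaxations with this property we deduce the bound $2^{\Omega(\sqrt n)}$ from a recent theorem on matching matrices.

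## 1. Introduction

The vertices of the *clique partitioning polytope* $\mathcal P_n$ correspond to the partitions of an $n$-element set. Wakabayashi [**15**, 1989] gave a connectivity condition that decides in time $O(n^2)$ whether two of them span a face; she reports that Régnier had found it earlier. We ask whether such a result can be extended to three vertices.

There is some reason to hope so. For the closely related cut polytope, any three vertices span a face, and this face is also a face of the relaxation by triangle inequalities (Deza, Laurent and Poljak [**3**, 1992]). Relaxations that contain all edges of a 0/1-polytope go back to Trubin [**14**, 1969]; see Del Pia and Xu [**2**, 2026] for recent work. In Section 3 we give such a relaxation of $\mathcal P_n$ with $O(n^4)$ inequalities.

Sections 4 and 5 show that the answer is nevertheless negative, in three respects.

| | Edges of $\mathcal P_n$ | Triangular faces of $\mathcal P_n$ |
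|---|---|---|
| Recognition | time $O(n^2)$ [**15**] | co$\mathcal{NP}$-complete |
| Integer coefficients needed to define one, in the worst case | $O(n^2)$ | $2^{\Omega(n)}$ |
| Inequalities in a relaxation having all of them as faces | $O(n^4)$ | $2^{\Omega(n/\log n)}$ |

The last bound uses no complexity assumption, allows additional variables, and is optimal up to the logarithm in the exponent. It does not follow directly from lower bounds for formulations of $\mathcal P_n$, since the relaxation is not required to be exact or to have any approximation guarantee. Our main tool, Theorem (5.1), shows that keeping the triangles forces such a guarantee on a suitable section.

For some polytopes adjacency is already hard to test (Papadimitriou [**12**, 1978], Matsui [**10**, 1994]). The closest result we know on three vertices is in [**18**, 2026, Section 12]. It concerns a polytope of matroids, and contrasts the extension complexity of the smallest faces containing two and three vertices, using, as we do, three colour classes of a graph. There the face itself is complicated. Here the face is only a triangle, and the difficulty lies in certifying this.

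## 2. Definitions and Notation

Graphs have *nodes* and polytopes have *vertices*. A *clique partitioning* of $K_n=[V_n,E_n]$ is the set $A$ of edges lying inside the classes of a partition of $V_n$; the classes are the *cliques* of $A$. The polytope $\mathcal P_n$ is the convex hull of the incidence vectors $\chi^A$. We write $\mathrm{STAB}(H)$ for the convex hull of the incidence vectors of the stable sets of a graph $H$.

A convex subset $F$ of a convex set $\mathcal Q$ is a *face* if every segment in $\mathcal Q$ whose relative interior meets $F$ lies in $F$. A *triangle* of a polytope is a face with three vertices. Three vertices span a face if and only if every convex combination of vertices equal to their barycenter uses only these three. A *relaxation* of $\mathcal P_n$ is a convex set $\mathcal Q\supseteq\mathcal P_n$. It *keeps* a face $F$ of $\mathcal P_n$ if $F$ is a face of $\mathcal Q$.

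A convex set has *linear size* at most $\kappa$ if it is an affine image of a polyhedron given by $\kappa$ inequalities and any number of equations. It has *semidefinite size* at most $\kappa$ if it is an affine image of an affine section of the cone of positive semidefinite $\kappa\times\kappa$ matrices. The *nonnegative rank* of a matrix $M$ is the least $r$ such that $M(a,b)=\langle u(a),w(b)\rangle$ with $u(a),w(b)\in\mathbf R^r_+$. The *psd rank* is defined in the same way with positive semidefinite $r\times r$ matrices. We use the following three results.

**Theorem 2.1** (Wakabayashi [**15**, 1989]). *If $\chi^A$ and $\chi^B$ are adjacent on $\mathcal P_n$, then the graph induced by $A\triangle B$ is connected. If moreover $B\subset A$, then $A$ arises from $B$ by merging two cliques.*

**Theorem 2.2** (Yannakakis [**16**, 1991]; Gouveia, Parrilo and Thomas [**7**, 2013]). *Let a convex set of linear (resp. semidefinite) size $\kappa$ contain the points $y_b$ and satisfy the inequalities $g_a^Ty\le\beta_a$. Then the matrix $(\beta_a-g_a^Ty_b)$ has nonnegative (resp. psd) rank at most $\kappa+1$.*

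**Theorem 2.3** (OpenAI [**11**, 2026]). *For even $m$, index the rows of a matrix by the odd node sets $U$ of $K_m$ and its columns by the perfect matchings $M$. Let the entries be $|M\cap\delta(U)|-\frac12$, where $\delta(U)$ is the cut of $U$. This matrix has psd rank $2^{\Omega(m)}$.*

Theorem (2.3) is needed only for the semidefinite bound.

A *circuit* has input wires, two constant wires $0$ and $1$, and gates whose output wire $z$ equals $p$ if $c=1$ and $q$ if $c=0$, for earlier wires $c,p,q$. Such gates simulate NOT, AND and OR. The *size* is the number of wires. A circuit *generates* $X\subseteq\{-1,0,1\}^d$ if it has a gate output $\mathrm{acc}$ and wires $p_1,q_1,\dots,p_d,q_d$ such that $X$ is the set of vectors $(p_j-q_j)_{j\le d}$ obtained from the *accepted* inputs, those with $\mathrm{acc}=1$.

## 3. A Relaxation that Keeps All Edges

Let $\mathcal R_n$ be the set of all $x\ge0$ satisfying

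$$\sum_{v\in W}x_{uv}-\sum_{\{v,w\}\subseteq W}x_{vw}\le1\qquad(u\in V_n,\ W\subseteq V_n\setminus\{u\},\ 1\le|W|\le3).\tag{1}$$

These are among the 2-partition inequalities, which are valid for $\mathcal P_n$ (Grötschel and Wakabayashi [**8**, 1990]).

**Theorem 3.1.** *The relaxation $\mathcal R_n$ keeps every edge of $\mathcal P_n$. Every edge is defined by an inequality with integer coefficients of absolute value $O(n^2)$.*

**Proof:** Let $\chi^A,\chi^B$ be adjacent, and let $x\in\mathcal R_n$ satisfy with equality all defining inequalities that are tight at both. Then $x_e=0$ outside $A\cup B$ and $x_e=1$ on $A\cap B$. By (1),

$$x_{uw}=x_{vw}\quad\text{whenever }uv\in A\cap B,\ w\ne u,v.\tag{2}$$

Put $t_e=x_e$ on $A\setminus B$ and $t_e=1-x_e$ on $B\setminus A$. We show that $t$ is constant, so that $x$ lies on the segment between $\chi^A$ and $\chi^B$.

**Case 1.** $B\subset A$ or $A\subset B$. The claim follows from Theorem (2.1) and (2).

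**Case 2.** Neither set contains the other. Call $u$ *mixed* if it is incident to edges $uv\in A\setminus B$ and $uz\in B\setminus A$. Then $vz\notin A\cup B$, and (1) with $W=\{v,z\}$ gives $t_{uv}=t_{uz}$. So $t$ is constant on the edges of $A\triangle B$ at a mixed node.

Let $Q$ be a clique of $A$ containing an edge of $A\setminus B$. Since $A\triangle B$ is connected and $B\setminus A\neq\emptyset$, the clique $Q$ has a mixed node $u$, say with $uz\in B\setminus A$. Let $vw\in A\setminus B$ lie in $Q$ and avoid $u$. If $uv\in B$, then $uw\in A\setminus B$ and $t_{vw}=t_{uw}$ by (2). The case $uw\in B$ is symmetric. Otherwise (1) with $W=\{v,w,z\}$ is tight at $\chi^A$ and $\chi^B$, so $x_{uv}+x_{uw}+x_{uz}-x_{vw}=1$. As $x_{uv}+x_{uz}=1$, again $t_{vw}=t_{uw}$.

Thus $t$ is constant on the edges of $A\setminus B$ in $Q$. The same holds with $A$ and $B$ exchanged. Hence $t$ agrees on any two edges of $A\triangle B$ with a common node, and by connectivity it is constant.

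The sum of the tight inequalities defines the edge, and each variable occurs in $O(n^2)$ of them. ∎

## 4. Triangles of $\mathcal P_n$

We first pass to stable sets, using the wheel familiar from the hardness proof for three-dimensional matching (Garey and Johnson [**4**, 1979]).

**Lemma 4.1.** *There is a constant $c_0$ such that for every graph $H=[V,E]$ and every $n\ge c_0(|V|+|E|)$, an injective affine map $\iota$ sends $\mathrm{STAB}(H)$ onto a face of $\mathcal P_n$. All cliques occurring in this face have at most three nodes. Each coordinate of $\iota(x)$ is $0$, $x_v$ or $1-x_v$, and $x_v$ occurs in $4\deg(v)+4$ coordinates.*

**Proof:** For $v\in V$ take a cycle $C_v$ of length $2\deg(v)+4$, and call its two perfect matchings *on* and *off*. For $f=vw\in E$ take a new node $t_f$. Join it to both ends of an on-edge of $C_v$ and of an on-edge of $C_w$, using different on-edges for different $f$. Add isolated nodes to obtain a graph on $n$ nodes.

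Restrict $\mathcal P_n$ to the face where $x_e=0$ outside this graph. There every clique partitioning meets $C_v$ in a matching. So we may pass to the smaller face where all these matchings are perfect, that is, where each cycle is on or off.

If $t_f$ is joined to the on-edge $pq$, then $x_{t_fp}\le x_{pq}$ is valid on this face, because $t_f$ is not adjacent to the other neighbour of $p$ on the cycle. Set all these inequalities to equality.

A clique partitioning in the resulting face is determined by the set of cycles that are on. The sets that occur are exactly the stable sets of $H$, since the clique of $t_f$ cannot meet two cycles. The remaining assertions are read off from the construction. ∎

We now attach a graph $H$ to a circuit of size $s$ generating $X\subseteq\{-1,0,1\}^d$. A *colouring* of a digraph is a map $\sigma$ into $\mathbf Z_3$ with $\sigma(y)-\sigma(x)\in\{0,1\}$ for each arc $x\to y$. These are the homomorphisms to the reflexive directed triangle, whose surjective version was shown to be hard by Larose, Martin and Paulusma [**9**, 2019]. We need a more explicit construction.

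The digraph $\Phi$ has a node for each wire, the constants $0$ and $1$ being called $o$ and $o'$. It has one further node $o''$, and two nodes $w,w'$ for each gate. Its arcs are

- $o\to o'\to o''\to o$;
- $o\to z\to o'$ for each wire $z\ne o,o'$, and $o'\to\mathrm{acc}$;
- $z\to w$, $q\to w$, $w\to c$ and $c\to w'$, $w'\to z$, $w'\to p$ for each gate.

Let $\sigma$ be a colouring and $r=\sigma(o)$. The increments along $o,o',o''$ are all $0$ or all $1$. In the first case $\sigma$ is constant, because every other node is the middle of a directed path of length two between nodes already known to have colour $r$.

In the second case every wire $z$ has a value $\xi_z:=\sigma(z)-r\in\{0,1\}$, and $\xi_{\rm acc}=1$. The node $w$ of a gate can be coloured unless $\xi_z\ne\xi_q$ and $\xi_c=0$. The node $w'$ can be coloured unless $\xi_z\neq\xi_p$ and $\xi_c=1$. Thus the vectors $\xi$ of the nonconstant colourings are exactly the accepting computations. For constant colourings we put $\xi=0$.

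The graph $H$ has a 3-cycle $(x,0),(x,1),(x,2)$ for each node $x$ of $\Phi$, and the edges $(x,i)(y,i+2)$ for each arc $x\to y$ and $i\in\mathbf Z_3$. It also has *registers* $\rho_1,\dots,\rho_d$, where $\rho_j$ is adjacent to $(o,1)$, $(p_j,2)$ and $(q_j,1)$. So $H$ has $O(s+d)$ nodes and edges. A stable set meeting all these 3-cycles consists of a colouring and some registers, and

$$\rho_j\text{ can be added to }\sigma\iff(r=0\text{ and }\xi_{q_j}=0)\ \text{ or }\ (r=2\text{ and }\xi_{p_j}=1).\tag{3}$$

Let $S_i$ be the set of all nodes $(x,i)$. For $J\subseteq\{1,\dots,d\}$ let $T_J$ be the convex hull of the incidence vectors of

$$S_0\cup\{\rho_j:j\in J\},\qquad S_1,\qquad S_2 .$$

The symmetric difference of any two of these sets induces a connected subgraph of $H$. Hence they are pairwise adjacent on $\mathrm{STAB}(H)$ (Chvátal [**1**, 1975]).

For $v\in\mathbf R^d$ let $\bar x(v)$ have entry $\frac13$ at each $(x,i)$ and entry $(1+v_j)/3$ at $\rho_j$. The barycenter of $T_J$ is $\bar x(v^J)$, where $v^J$ is $0$ on $J$ and $-1$ elsewhere.

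**Lemma 4.2.** (i) *For $v\in\operatorname{conv}(X)$, the point $\bar x(v)$ is a convex combination of stable sets with nonconstant colourings.*

(ii) *$T_J$ is a face of $\mathrm{STAB}(H)$ if and only if no $v\in\operatorname{conv}(X)$ satisfies $v_j\ge0$ for all $j\in J$.*

**Proof:** (i) Let $\sigma$ be a nonconstant colouring whose computation yields $v\in X$. Add all possible registers to each of $\sigma,\sigma+1,\sigma+2$. By (3), $\rho_j$ lies in $1+v_j$ of the three sets, so their average is $\bar x(v)$. Now take convex combinations.

(ii) Suppose such a $v$ exists. Deleting registers at random from the sets in (i) gives a representation of $\bar x(v^J)$ that uses no vertex of $T_J$. So $T_J$ is not a face.

Suppose no such $v$ exists, and let $S$ be a random stable set with mean $\bar x(v^J)$. Then $S$ meets every 3-cycle, and so defines a colouring $\sigma$ in which the colour of each node is uniform. For a wire $z$,

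$$\Pr[\sigma(z)=i]=\Pr[r=i]-\Pr[r=i,\ \xi_z=1]+\Pr[r=i-1,\ \xi_z=1].$$

Hence $\Pr[r=i,\ \xi_z=1]=\mathbf E\,\xi_z/3$ for each $i$. For $j\in J$, (3) now gives

$$\tfrac13=\Pr[\rho_j\in S]\le\tfrac13\bigl(1+\mathbf E(\xi_{p_j}-\xi_{q_j})\bigr).$$

If $\sigma$ were nonconstant with positive probability, the conditional mean of $(\xi_{p_j}-\xi_{q_j})_{j}$ on that event would be a point of $\operatorname{conv}(X)$ that is nonnegative on $J$. So $\sigma$ is constant with probability one.

By (3), $\rho_j\in S$ then implies $r=0$. For $j\in J$ both events have probability $\frac13$, so they coincide. For $j\notin J$ the first has probability $0$. Thus $S$ is a vertex of $T_J$ with probability one. ∎

**Theorem 4.3.** *Deciding whether three given vertices of $\mathcal P_n$ span a face is co$\mathcal{NP}$-complete. It remains so if they are pairwise adjacent and all their cliques have at most three nodes.*

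**Proof:** If they do not span a face, their barycenter is a convex combination of vertices with positive weight on a fourth vertex. By Carathéodory's theorem $O(n^2)$ vertices suffice, and such a list can be checked by linear programming.

For hardness, take any circuit with output $\mathrm{acc}$, and put $d=1$ and $p_1=q_1=o$. Then $X=\{0\}$ if the circuit is satisfiable, and $X=\emptyset$ otherwise. By Lemmas (4.1) and (4.2), $\iota(T_{\{1\}})$ is a face of $\mathcal P_n$ exactly when the circuit is unsatisfiable. ∎

**Theorem 4.4.** *For every large $n$, the polytope $\mathcal P_n$ has a triangle such that every integer inequality $a^Tx\le a_0$ defining it has $\|a\|_\infty\ge2^{\Omega(n)}$.*

**Proof:** Let $X=\{e_{j-2}+e_{j-1}-e_j:3\le j\le d\}$ and $J=\{1,\dots,d\}$. A circuit of size $O(d)$ generates $X$ from an input with exactly one entry $1$. So we may take $d=\Omega(n)$. Since $\sum_j2^jv_j<0$ on $X$, the set $\iota(T_J)$ is a triangle of $\mathcal P_n$.

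Let $a^Tx\le a_0$ define it, and let $\alpha_j$ be the coefficient of $\rho_j$ in $a^T\iota(x)$. This is an integer with $|\alpha_j|\le16\|a\|_\infty$. Deleting $\rho_j$ from the first vertex of $T_J$ gives a stable set outside $T_J$, so $\alpha_j>0$. By Lemma (4.2)(i), $a^T\iota(\bar x(v))<a_0=a^T\iota(\bar x(0))$ for $v\in X$. This says $\alpha_j>\alpha_{j-1}+\alpha_{j-2}$, so $\alpha_d$ is at least the $d$-th Fibonacci number. ∎

## 5. Relaxations that Keep All Triangles

**Theorem 5.1.** *There is a constant $c_1$ with the following property. Let $\emptyset\neq Y\subseteq\{0,1\}^d$ be generated by a circuit of size $s$, let $\ell\ge1$ be an integer, and let $n\ge c_1\ell(s+d)$. Then there is an affine map $\varphi:\mathbf R^d\to\mathbf R^{E_n}$ such that, for every relaxation $\mathcal Q$ keeping all triangles of $\mathcal P_n$, the set*

$$\mathcal K=\{y\in[0,1]^d:\varphi(y)\in\mathcal Q\}$$

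*contains $Y$ and satisfies $g^Ty<\beta+1/\ell$ whenever $g\in\{0,1\}^d$, $\beta\in\mathbf Z$, and $g^Ty\le\beta$ is valid for $Y$.*

**Proof:** Let $d'=2\ell d+1$. For $y\in\mathbf R^d$ let $\hat y\in\mathbf R^{d'}$ consist of $\ell$ copies of $y$, followed by $\ell d$ ones and one zero. We use $d'$ *data* registers and $d'$ *switch* registers, and put

$$X=\{(\hat y,-\mathbf 1):y\in Y\}\ \cup\ \{(-e_j,\ e_k-e_j):1\le j,k\le d'\}.$$

This set is generated by a circuit of size $O(s+d')$: one input selects the type, and $j$ and $k$ are each given by a block of inputs with exactly one entry $1$. Let $H$ be its graph, and put $\varphi(y)=\iota(\bar x(\hat y,-\mathbf 1))$. Then $Y\subseteq\mathcal K$ by Lemma (4.2)(i).

Fix $g$ and $\beta$, and write $|g|$ for the number of ones in $g$. We may assume $0\le\beta<|g|$, since $Y\ne\emptyset$ and the assertion is trivial for $\beta\ge|g|$.

Let $G\subseteq\{1,\dots,d'\}$ consist of all copies of the support of $g$, together with constant coordinates of $\hat y$ whose values $1+\hat y_j$ sum to $d'-\ell|g|-\ell\beta-1$. This is possible because that number lies between $0$ and $2\ell d+1$. With $m=d'-|G|$ we get, for all $y$,

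$$\sum_{j\in G}\hat y_j-m=\ell g^Ty-\ell\beta-1.\tag{4}$$

On $Y$ this is at most $-1$; in particular $m\ge1$. Let $J$ consist of all data registers and the $m$ switches $k\notin G$.

**Claim.** $T_J$ is a face of $\mathrm{STAB}(H)$.

[Proof of the Claim]. Let $\eta=1/(2d')$. Give data register $j$ weight $1+\eta$ if $j\in G$, and weight $\eta$ otherwise. Give switch $k$ weight $0$ if $k\in G$, and weight $1$ otherwise. By (4), vectors of the first type in $X$ have weight at most $-\frac12$. Vectors of the second type have weight at most $-(1+\eta)+1<0$. The weights are nonnegative and vanish outside $J$, so Lemma (4.2)(ii) proves the Claim.

Suppose now that some $y\in\mathcal K$ has $g^Ty\ge\beta+1/\ell$. By (4), $\Lambda:=\sum_{j\in G}\hat y_j\ge m$. Let

$$v=\sum_{j\in G}\sum_{k\notin G}\frac{\hat y_j}{\Lambda m}\,(-e_j,\ e_k-e_j)\ \in\ \operatorname{conv}(X).$$

Let $v'$ equal $-\hat y/m$ on the data registers, $1/m$ on the switches outside $G$, and $-1$ on the switches in $G$. Then $-\mathbf 1\le v'\le v$, so $0\le\bar x(v')\le\bar x(v)$ and therefore $\bar x(v')\in\mathrm{STAB}(H)$. Moreover,

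$$\frac1{m+1}\,\bar x(\hat y,-\mathbf 1)+\frac m{m+1}\,\bar x(v')=\bar x(v^J).$$

Apply $\iota$. Both points on the left go into $\mathcal Q$, and the point on the right goes into $\iota(T_J)$, which is a face of $\mathcal Q$. Hence $\bar x(\hat y,-\mathbf 1)\in T_J$. But every point of $T_J$ has equal entries at $(o,0)$ and at any switch $k\notin G$, whereas these entries are $\frac13$ and $0$. This is a contradiction. ∎

To apply the theorem we need a hard set $Y$ with a circuit of linear size. Göös, Jain and Watson [**5**, 2018] obtained one from parity constraints, building on Rothvoß [**13**, 2017]. Their theorem concerns exact formulations, so we prove a version that tolerates an additive error. The plan of the proof and the use of windows are theirs, and the gadget on $\mathbf Z_4$ is from Göös and Pitassi [**6**, 2018].

For $k\ge3$ let $\Gamma$ be the graph on $\mathbf Z_2^k\times\mathbf Z_k$ in which $(x,i)$ is joined to $(x,i+1)$ and $(x+e_i,i+1)$. It is connected and 4-regular, with $N=k2^k$ nodes. Let $E$ be its edge set.

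An *input* is a pair $(a,b)\in\mathbf Z_4^E\times\mathbf Z_4^E$. It gives $e$ the label $1$ if $a_e+b_e\in\{2,3\}$, and $0$ otherwise. One fixed node is *violated* if the sum of the labels at it is even, and any other node is violated if this sum is odd. The set of violated nodes has odd size, and every odd set occurs. Put $\varepsilon=1/100$ and

$$M(a,b)=\#\{\text{violated nodes}\}-1+\varepsilon .$$

**Lemma 5.2.** *The nonnegative rank of $M$ is $2^{\Omega(2^k)}$.*

**Proof:** Let $M(a,b)=\sum_{\tau=1}^ru_\tau(a)w_\tau(b)$ with nonnegative factors.

Join two pairs in $\mathbf Z_4^2$ if they have the same label and agree in one coordinate. This gives two 8-cycles, one for each label, in which opposite points differ by $(2,2)$. A *window* is a set of two joined pairs. A *box* is a product of windows, one for each $e\in E$. It has the form $\mathcal A\times\mathcal B$, and all its inputs have the same labels.

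For a product set $\mathcal A\times\mathcal B$, let $m(\mathcal A\times\mathcal B)\in\mathbf R^r$ have as entry $\tau$ the mean of $u_\tau$ on $\mathcal A$ times the mean of $w_\tau$ on $\mathcal B$. Its $\ell_1$-norm, written $|\cdot|$, is the mean of $M$ on the set.

For a path $P$, let $\mathcal A^P$ arise from $\mathcal A$ by adding $2$ on the edges of $P$, and define $\mathcal B^P$ likewise. Each of these operations flips the labels on $P$, and so changes the status of exactly the two ends of $P$. With operations on vectors taken entrywise, put

$$h_P(\mathcal A\times\mathcal B)=\min\{m(\mathcal A\times\mathcal B),\ m(\mathcal A^P\times\mathcal B),\ m(\mathcal A\times\mathcal B^P)\}.$$

Identify $x\in\mathbf Z_2^k$ with the node $(x,0)$. For $x\ne y$ let $P(x,y)$ be the path from $x$ to $y$ that runs once around the levels, correcting bit $i$ at level $i$. For fixed $t\ne0$, the paths $P(x,x+t)$ are pairwise edge-disjoint.

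Choose distinct $x_1,\dots,x_5\in\mathbf Z_2^k$ uniformly at random, and then a uniform box $\mathcal A\times\mathcal B$ with exactly these violated nodes. Let $\mu=\mathbf E\,|h_{P(x_1,x_2)}(\mathcal A\times\mathcal B)|$.

**Claim 1.** $\mu\le1.81$.

[Proof of Claim 1]. Let $P_1,\dots,P_5$ be the paths for the index pairs $12,34,51,23,45$, and let $h_i=h_{P_i}(\mathcal A\times\mathcal B)$. By symmetry $\mathbf E|h_i|=\mu$. Cyclically consecutive paths $P=P_i$ and $P'=P_{i+1}$ have four distinct ends, so $\mathcal A^P\times\mathcal B^{P'}$ has one violated node. Also

$$\min\{h_i,h_{i+1}\}^2\le m(\mathcal A^P\times\mathcal B)\,m(\mathcal A\times\mathcal B^{P'})=m(\mathcal A\times\mathcal B)\,m(\mathcal A^P\times\mathcal B^{P'}).$$

By the Cauchy–Schwarz inequality, $|\min\{h_i,h_{i+1}\}|\le\sqrt{(4+\varepsilon)\varepsilon}<0.201$.

Any $j$ nodes of a 5-cycle span at least $j-2$ edges. Applying this to the sets $\{i:h_i>\lambda\}$ in each entry and integrating over $\lambda$ gives

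$$\sum_ih_i\le2\,m(\mathcal A\times\mathcal B)+\sum_i\min\{h_i,h_{i+1}\}.$$

Hence $5\mu\le8.02+1.005$, which proves Claim 1.

**Claim 2.** $\mu\ge(2+\varepsilon)\bigl(1-8\sqrt{2\ln r/(2^k-6)}\bigr)$.

[Proof of Claim 2]. Condition on $x_3,x_4,x_5$ and on $x_1+x_2$. Then $P(x_1,x_2)$ is uniform among $L\ge2^k-6$ edge-disjoint paths.

Let $D=\mathcal A\times\mathcal B$ now be a uniform box with violated set $\{x_3,x_4,x_5\}$. Let $\omega=(a,b)$ be uniform in $D$, and draw $\tau$ with probability $u_\tau(a)w_\tau(b)/(2+\varepsilon)$. If $\zeta$ assigns a pair to each edge of a path $P$, let $D[\zeta]$ arise from $D$ by replacing the windows on $P$ by these pairs. Put $\eta_P=\mathbf E\,|m(D[\omega_P])-m(D)|$.

Given $D$, the restrictions $\omega_P$ to the $L$ paths are independent. So the mutual informations satisfy $\sum_PI(\tau;\omega_P\mid D)\le\ln r$. By the inequalities of Pinsker and Jensen,

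$$\frac1L\sum_P\eta_P\le(2+\varepsilon)\sqrt{2\ln r/L}.\tag{5}$$

Fix $P$. For each $e\in P$ independently, start at $\omega_e$ and walk four steps along its 8-cycle in a uniformly chosen direction. Perform each of the four rounds in two halves: first the steps that change $a$, then those that change $b$. This gives assignments $\zeta_0=\omega_P,\zeta_1,\dots,\zeta_8$. If $D[\zeta_0]=\mathcal A_0\times\mathcal B_0$, then $D[\zeta_8]=\mathcal A_0^P\times\mathcal B_0^P$. Put $f_i=m(D[\zeta_i])$.

The windows traversed in one round, together with the windows of $D$ outside $P$, form a box distributed like $D$. Given that box, each of the three assignments of the round is uniform in its windows on $P$. Hence $\mathbf E|f_i-f_{i+1}|\le2\eta_P$. Since $|f_i|=2+\varepsilon$ for all $i$, we get $\mathbf E|(f_i-f_{i+1})_+|\le\eta_P$.

We next show that

$$h_P(\mathcal A_0^P\times\mathcal B_0)\ge f_0-\sum_{i=0}^7(f_i-f_{i+1})_+ .\tag{6}$$

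Consider one entry. If some $f_i$ vanishes, the right side is at most $0$. Otherwise, since each half-round changes only one of the two factors of $m$, each of the three terms defining the left side is $f_0$ times a product of some of the ratios $f_{i+1}/f_i$. It is therefore at least $\gamma_8$, where $\gamma_i=f_0\prod_{l<i}\min\{1,f_{l+1}/f_l\}$. From $\gamma_i\le f_i$ we get $\gamma_{i+1}\ge\gamma_i-(f_i-f_{i+1})_+$, and (6) follows.

Given $D$, the three vectors defining $h_P(\mathcal A^P\times\mathcal B)$ are the means of those defining $h_P(\mathcal A_0^P\times\mathcal B_0)$. As the minimum is concave, (6) yields

$$\mathbf E\,|h_P(\mathcal A^P\times\mathcal B)|\ge2+\varepsilon-8\eta_P.$$

Finally, $\mathcal A^P\times\mathcal B$ is a uniform box whose violated nodes are $x_3,x_4,x_5$ and the ends of $P$. Averaging over $P$ and using (5) proves Claim 2.

The two claims give $\ln r=\Omega(2^k)$. ∎

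**Theorem 5.3.** *Every relaxation that keeps all triangles of $\mathcal P_n$ has linear size $2^{\Omega(n/\log n)}$ and semidefinite size $2^{\Omega(\sqrt n)}$.*

**Proof:** The set $\mathcal K$ of Theorem (5.1) has size at most that of $\mathcal Q$ plus $2d$, in either sense. In both applications below $d=O(n)$.

(a) For $b\in\mathbf Z_4^E$ let $y_b\in\{0,1\}^{256N}$ record, for each node of $\Gamma$, which of the $4^4$ patterns $b$ has on the four edges at that node. The set $Y$ of these vectors is generated by a circuit of size $O(N)$.

For $a\in\mathbf Z_4^E$ let $g_a$ indicate the pairs of a node and a pattern for which, given $a$, the node is not violated. Then $g_a^Ty_b$ counts the nodes that are not violated, so it is at most $N-1$. Take $\ell=100$, and take $k$ as large as Theorem (5.1) permits, so that $2^k=\Omega(n/\log n)$. Then $\mathcal K$ satisfies $g_a^Ty\le N-1+\varepsilon$, and the slack of $y_b$ in this inequality is $M(a,b)$. Theorem (2.2) and Lemma (5.2) give the first bound.

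(b) Let $Y$ be the set of incidence vectors of the perfect matchings of $K_m$. It is generated by a circuit of size $O(m^2)$, so we may take $\ell=2$ and $m=\Omega(\sqrt n)$. For odd $U$, the inequality $\sum_{e\notin\delta(U)}y_e\le m/2-1$ is valid for $Y$. Hence $\mathcal K$ satisfies it with right-hand side $m/2-\frac12$. The slacks form the matrix of Theorem (2.3), and Theorem (2.2) gives the second bound. ∎

**Remark 5.4.** The polytope $\mathcal P_n$ itself has linear size at most $3^n$. Indeed, consider the acyclic digraph on the subsets of $V_n$ with an arc from $U$ to each proper superset $U'$. Sending this arc to the edge set of the clique $U'\setminus U$ maps the unit flows from $\emptyset$ to $V_n$ onto $\mathcal P_n$.

## 6. Concluding Remarks

The obstruction persists in higher dimensions. A relaxation that keeps all faces of some dimension $k$, with $2\le k\le\dim\mathcal P_n$, also keeps all triangles, so Theorem (5.3) applies to it. Adding to $H$ a node adjacent to all others replaces $\mathrm{STAB}(H)$ by a pyramid over it. Hence, for every fixed $k\ge2$, it is co$\mathcal{NP}$-complete to decide whether $k+1$ vertices of $\mathcal P_n$ span a $k$-dimensional face.

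We have not closed the gap between the exponents in Theorem (5.3) and the upper bound $3^n$. Theorem (5.1) reduces this to a question that no longer involves faces. It suffices to find sets $Y\subseteq\{0,1\}^d$ with circuits of size $O(d)$, and valid inequalities with 0/1 coefficients, whose slack matrix has rank $2^{\Omega(d)}$, in the nonnegative or psd sense, after some positive constant is added to all entries. The recent bounds for approximate formulations in [**17**, 2026] appear to be of this kind, but we have not checked their hypotheses and do not use them.
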